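# Optimal Stochastic Gradient Hard Thresholding: The Exact Trade-off between Samples and Thresholdings

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic hard thresholding method pays for gradient samples and for thresholding operations. Under a rank constraint, each thresholding is a singular value decomposition. We determine the trade-off between the two costs for sparse and low-rank least squares, with a Gaussian design of unknown covariance and condition number $\kappa$. In dimension $d$, for a target with $K$ degrees of freedom, there is a phase transition at each sample size $N_j=d^{1-1/j}K^{1/j}$. Between $N_j$ and $N_{j+1}$, the best error that $R$ thresholdings can guarantee at every fixed noise level tends exactly to $1/T_{Rj}(\frac{\kappa+1}{\kappa-1})$, where $T_n$ is the Chebyshev polynomial. The upper bound is attained by a reflected heavy ball method that thresholds once every $j$ stochastic steps. The lower bound allows unlimited computation, free inner products between samples, and an arbitrary map in place of hard thresholding.

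## 1 Introduction

We study the sparsity- or rank-constrained least squares problem

$$\min_x\ \frac1n\sum_{i=1}^n\frac12\big(\langle a_i,x\rangle-b_i\big)^2\quad\text{s.t.}\quad\|x\|_0\le k\ \text{ or }\ \mathrm{rank}(x)\le k,\tag{1}$$

as a means of estimating a target $x^*$ of sparsity or rank $k^*$. The variable is a vector in $\mathbb R^d$ or a $p\times p$ matrix, in which case $d=p^2$. We take $n$ large enough that fresh samples are always available.

Zhou, Yuan and Feng [1] measure a method by two numbers: its incremental first order oracle (IFO) calls and its hard thresholding operations. They aim to make the second as small as possible while keeping the first independent of $n$. We ask how small it can be, and how the answer depends on the IFO budget.

**Thresholding after every step.** Full gradient hard thresholding (FG-HT) reaches error $\epsilon$ with $\mathcal O(\kappa\log\frac1\epsilon)$ thresholdings [2]. Variance reduction lowers the gradient cost but thresholds more often [3, 4]. Momentum was studied in [5], and adaptive regularization reduces the required $k$ to $\mathcal O(\kappa k^*)$ [6]. Growing mini-batches keep the number of thresholdings logarithmic in $1/\epsilon$, as in the HSG-HT method of [1]; see [7] for convex relaxations.

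For quadratics, [1] also states an $\mathcal O(\sqrt\kappa\log\frac1\epsilon)$ bound for a heavy ball variant, AHSG-HT. Its proof replaces the norm of the iteration matrix, which is at least one, by the spectral radius. A remark there suggests taking several heavy ball steps between thresholdings instead. That remark is our starting point.

**Trade-offs and lower bounds.** Time–data trade-offs for projected gradient descent appear in [8]. Garber [9] gives lower bounds on sparse projection calls for general polytopes when exact gradients are free. Lower bounds for first order estimation with i.i.d. design entries [10] and for matrix–vector algorithms [11, 12] charge for every product with the data, so they do not separate the two costs.

The closest statistical work is by Kong and Valiant [13]. They estimate a scalar, the noise variance, by degree-$j$ polynomial approximation from about $d^{1-1/j}$ samples, and they prove corresponding lower bounds. Our exponents arise from the same variance growth. To our knowledge, no earlier work determines how the number of thresholdings depends on the number of samples.

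**Table 1:** Comparison on problem (1). Here $h=\log d$ for vectors and $h=p$ for matrices. The IFO column shows growth with the dimension, with the other parameters fixed. The bounds of [1] scale with the gradient variance, which is of order $d$ here. Earlier rows use their own restricted condition numbers.

| | Required $k$ | #IFO | #Hard thresholding |
|---|---|---|---|
| FG-HT [2] | $\Omega(\kappa^2k^*)$ | $k^*h$ | $\mathcal O(\kappa\log\frac1\epsilon)$ |
| HSG-HT [1] | $\Omega(\kappa^2k^*)$ | $d$ | $\mathcal O(\kappa\log\frac1\epsilon)$ |
| AHSG-HT, as stated in [1] | $\Omega(\kappa k^*)$ | $d$ | $\mathcal O(\sqrt\kappa\log\frac1\epsilon)$ |
| LR-HT, $j\le\sqrt\kappa$ (Corollary 1) | $(1+\kappa/j^2)k^*$ | $d^{1-1/j}(k^*h)^{1/j}$ | $\mathcal O(\frac{\sqrt\kappa}j\log\frac1\epsilon)$ |
| Lower bound (Theorem 2) | any | below the next threshold | $\Omega(\frac{\sqrt\kappa}j\log\frac1\epsilon)$ |

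**Overview of our approach.** Lazy reflected hard thresholding (LR-HT) takes $j$ dense stochastic steps between thresholdings. Its batches are much smaller than $d$, so the Euclidean error blows up during these steps. The noise is spread over many directions, however, and one thresholding removes it. The outer momentum uses the reflection $2\Phi_k(y)-y$, where $\Phi_k$ is hard thresholding. This makes the rescaled recursion nearly an isometry.

For the lower bound we hide a chain of structured directions in the covariance. Each link multiplies the usable signal-to-noise ratio by about $N/d$, where $N$ is the number of samples. A thresholding exposes a direction only if this ratio exceeds the direction's degrees of freedom.

**Highlight of results and contribution.** Put $N_j=d^{1-1/j}(k^*h)^{1/j}$ and $\beta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

*On hard thresholding complexity.* For $N_j\ll N\ll N_{j+1}$, the least number of thresholdings that achieves limiting error $\epsilon$ at every fixed noise level is

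$$\Big\lceil\frac{\operatorname{arcosh}(1/\epsilon)}{j\beta}\Big\rceil\ \approx\ \frac{\sqrt\kappa}{2j}\log\frac2\epsilon.\tag{2}$$

The thresholds are located up to constants for matrices and up to a factor $\log d$ for vectors.

*On IFO complexity.* With nearly the minimal number of samples, the accelerated count is optimal. Halving it takes about $\sqrt{dk^*h}$ samples. For matrices of slowly growing rank, the thresholds are about $p,p^{3/2},p^{5/3},\dots$ In particular, one truncated SVD reaches any fixed accuracy from $p^{2-c}$ samples, where $c>0$ depends on $\kappa$ and $\epsilon$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The norm $\|\cdot\|_\circ$ is $\|\cdot\|_\infty$ in the sparse case and $\|\cdot\|_{\rm op}$ in the low-rank case. The map $\Phi_k$ keeps the $k$ largest entries in magnitude, or the $k$ largest singular values. For $\kappa>1$, set

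$$c_n=c_n(\kappa)=T_n\Big(\frac{\kappa+1}{\kappa-1}\Big)=\cosh(n\beta),\qquad N_j(w)=\max\{w,\ d^{1-1/j}w^{1/j}\}.$$

**Assumption 1** (Design). *The $a_i$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $I\preceq\Sigma\preceq\kappa I$.*

**Assumption 2** (Response). *$b_i=\langle a_i,x^*\rangle+\varepsilon_i$ with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The target has $\|x^*\|\le1$ and sparsity or rank at most $k^*$.*

A lower bound on thresholdings needs a model in which sorting or an SVD cannot be hidden in other computation. Ours makes linear combinations and inner products free, and charges for looking at the entries of a vector. Let $A$ be the matrix with rows $a_1,\dots,a_N$.

**Definition 1** ($(N,R)$-algorithm). *The algorithm holds a list of vectors, initially $a_1,\dots,a_N$. It is told the labels and all inner products between listed vectors, and it may randomize and compute without limit. In each of $R$ rounds it:*

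1. *chooses a linear combination $y$ of the listed vectors and is shown the entries of $y$;*
2. *in the sparse case, may read up to $m$ columns of $A$;*
3. *appends to the list any vector computed from what it has been told.*

*Its output $\hat x$ is any vector computed from what it has been told.*

Gradients are linear combinations of samples with known coefficients. Hence a gradient method started at zero, with $N$ IFO calls and $R$ thresholdings, is an $(N,R)$-algorithm with $m=0$. Sample reuse, variance reduction, line searches and exact ridge solves are free. A round may apply any proximal map or denoiser in place of $\Phi_k$. Reading columns permits exact refitting on a selected support.

## 3 Lazy Reflected Hard Thresholding

### 3.1 The LR-HT Algorithm

Let $\eta=2/(\kappa+1)$ and $\nu_0=\theta_0=0$. For $i,t\ge1$, let $\nu_i=c_{i-1}/c_{i+1}$ and $\theta_t=c_{(t-1)j}/c_{(t+1)j}$.

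> **Algorithm 1: LR-HT**
>
> **Input:** $j$, $R$, $k$ and batch sizes $\{s_t\}$. Set $x^0=y^0=0$.
>
> **For** $t=0,\dots,R-1$:
> 1. Set $z^0=x^t$. For $i=0,\dots,j-1$, let $g^i$ be the average gradient at $z^i$ over $s_t$ fresh samples, and set $z^{i+1}=z^i-(1+\nu_i)\eta g^i+\nu_i(z^i-z^{i-1})$.
> 2. Set $y^{t+1}=(1+\theta_t)z^j-\theta_t(2x^{t-1}-y^{t-1})$.
> 3. Set $x^{t+1}=\Phi_k(y^{t+1})$.
>
> **Output:** $x^R$.

Without thresholding, both loops are Chebyshev semi-iterations [14]. Step 2 feeds back the discarded part $y^{t-1}-x^{t-1}$, so it is a delayed form of error feedback [15]. The analysis represents Chebyshev polynomials by products of reflections, an idea familiar from quantum walks [16].

### 3.2 Statistical Estimation Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $k\ge2k^*$ and $\delta\in(0,1]$, and define*

$$\gamma=\sqrt{\frac{k^*}{k-k^*}},\qquad\alpha=\frac{2+\gamma}{2-\gamma},\qquad\Delta_t=\frac{\alpha^t}{c_{tj}},\qquad\ell_t=\frac{R^2(\Delta_t+\sigma)}{\delta\Delta_{t+1}}.$$

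*There is a universal constant $C$ such that, if $s_t\ge Cj^4N_j(kh\ell_t^2)$ for all $t$, then*

$$\big(\mathbb E\|x^R-x^*\|^2\big)^{1/2}\le(1+\delta)\frac{\alpha^R}{c_{Rj}}.$$

The proof is in Appendix B.1. Thresholding costs only the factor $\alpha^R$ over the Chebyshev rate, and $\alpha\to1$ as $k/k^*$ grows. Appendix B.2 derives the following complexity bounds.

**Corollary 1.** *Let $\kappa\ge2$, $j\le\sqrt\kappa$, $k\ge(1+\kappa/j^2)k^*$ and $\epsilon\in(0,1)$. Then LR-HT reaches root mean square error $\epsilon$ with at most $\lceil\frac{2\sqrt\kappa}j\log\frac4\epsilon\rceil$ thresholdings and*

$$\mathcal O\Big(\big(\sqrt\kappa\log\tfrac4\epsilon\big)^5\,N_j\big(kh(1+\sigma^2/\epsilon^2)\big)\Big)$$

*IFO calls.*

We have not optimized the dimension-free prefactor.

## 4 Optimality via a Matching Lower Bound

In this section $d\to\infty$ while $\kappa,\sigma,R,j$ are fixed. The quantities $k^*,N,m$ may depend on $d$. Put $\Lambda=k^*/\log d$ in the sparse case and $\Lambda=k^*p$ in the low-rank case.

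**Theorem 2.** *Fix $R,j\ge1$, $\sigma>0$ and $\rho\in(1,\kappa)$. Suppose $k^*>Rj$, $N\to\infty$ and*

$$\lambda:=1+N^{j+1}/d^j=o(\Lambda).$$

*If columns may be read, suppose also that $m\le N$ and $m(N+k^*)=o(d)$. Then there is a distribution over instances satisfying Assumptions 1 and 2 under which every $(N,R)$-algorithm has*

$$\|\hat x-x^*\|\ge\frac{\min\{1,\sigma\sqrt{1-1/\rho}\}}{c_{Rj}(\kappa/\rho)}-o_P(1).$$

The proof is in Appendix C.1. For $\kappa\ge4$, taking $\rho=2$ shows that $\Omega(\frac{\sqrt\kappa}j\log\frac1\epsilon)$ rounds are needed for small $\epsilon$ at any positive noise level. Letting $\rho\downarrow1$ gives the exact law, proved in Appendix C.2.

**Corollary 2.** *In the low-rank case, suppose $k^*\to\infty$ and $N_j\ll N\ll N_{j+1}$. In the sparse case, suppose $k^*\gg\log d$ and $N_j\ll N\ll N_{j+1}/\log d$, with $m$ as in Theorem 2. Then for every $R\ge1$,*

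$$\sup_{\sigma>0}\ \limsup_{d\to\infty}\ \inf_{(N,R)\text{-algorithms}}\ \sup_{\Sigma,x^*}\ \mathbb E\|\hat x-x^*\|=\frac1{\cosh(Rj\beta)}.$$

*For $\epsilon\in(0,1)$, the least $R\ge1$ for which this is at most $\epsilon$ is given by (2).*

## 5 Conclusions

For random-design least squares, one thresholding is worth exactly $j$ Chebyshev steps when the sample size lies between $N_j$ and $N_{j+1}$, and LR-HT attains this rate. The results concern quadratic losses with a well-conditioned population covariance, and the lower bound is asymptotic in $d$. The exact constant refers to the worst fixed noise level. At a given noise level we determine the number of thresholdings up to a constant factor. The exact constant at low noise and the trade-off for nonquadratic losses remain open.

## References

[1] P. Zhou, X.-T. Yuan, J. Feng. Efficient stochastic gradient hard thresholding. NeurIPS, 2018.

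[2] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.

[3] X. Li, R. Arora, H. Liu, J. Haupt, T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711.

[4] J. Shen, P. Li. A tight bound of hard thresholding. arXiv:1605.01656.

[5] R. Khanna, A. Kyrillidis. IHT dies hard: Provable accelerated iterative hard thresholding. AISTATS, 2018.

[6] K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. ICML, 2022.

[7] D. Garber, A. Kaplan. Fast stochastic algorithms for low-rank and nonsmooth matrix problems. arXiv:1809.10477.

[8] S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. arXiv:1507.04793.

[9] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

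[10] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[11] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[13] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[14] G. Golub, R. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math., 1961.

[15] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[16] M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS, 2004.

[17] H. Liu, R. Foygel Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. Inf. Inference, 2020.

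[18] A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.

[19] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[20] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge, 2010.

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[22] B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. J. Stat. Phys., 1994.

---

# Supplementary Material

Appendix A states the auxiliary lemmas. Appendices B and C prove the results of Sections 3 and 4, and Appendix D proves the lemmas.

## A Auxiliary Lemmas

Below, $g$ denotes a standard Gaussian vector and $P^\perp=I-P$. We use three standard facts.

- **(F1)** Let $e^{-V}$ be a probability density on Euclidean space or on a compact connected manifold, with $\mathrm{Ric}+\nabla^2V\succeq c>0$. Then $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2/c$ [19]. In the Frobenius metric, $SO(p)$ has $\mathrm{Ric}=(p-2)/4$ [20].
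- **(F2)** For $N\le D$, all singular values of an $N\times D$ standard Gaussian matrix are $\sqrt D+O_P(\sqrt N)$ [21].
- **(F3)** Consider $e^{O(h)}$ averages, each of $s\ge h$ independent centered variables of subexponential norm at most $K$. By Bernstein's inequality [21], their largest square has expectation $O(K^2h/s)$.

The first lemma is a version of the relative concavity bound of [17].

**Lemma 1.** *If $x=\Phi_k(y)$, then $\langle x-x^*,x-y\rangle\le\frac\gamma2\|x-x^*\|^2$.*

**Lemma 2.** *Let $B_0=\frac{(\kappa+1)I-2\Sigma}{\kappa-1}$, $B=T_j(B_0)$ and $w\ge h$. Run step 1 of Algorithm 1 from a fixed $x$ with batch size $s\ge Cj^4N_j(w)$. Then*

$$z^j-x^*=\frac{B(x-x^*)}{c_j}+\xi,\qquad\mathbb E\|\xi\|_\circ^2\le\frac hw\big(\|x-x^*\|^2+\sigma^2\big).$$

The next lemma is the classical worst case for Krylov methods; cf. [18].

**Lemma 3.** *For $L\ge2$ there are a symmetric tridiagonal $J\in\mathbb R^{L\times L}$ with spectrum in $[\rho,\kappa]$ and a unit vector $\chi$ such that $\chi$ is not an eigenvector, $J\chi$ is supported on the first coordinate, and $|\chi_L|=1/c_{L-1}(\kappa/\rho)$.*

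**Lemma 4.** *Let $\psi_n(x)=\log\mathbb Ee^{\sqrt x\,\vartheta_1}$ for $x\ge0$, with $\vartheta$ uniform on the unit sphere of $\mathbb R^n$. Then $\psi_n$ is increasing and concave in $x$ and nonincreasing in $n$. Moreover, $\frac1{2n}(1-\frac x{n^2})\le\psi_n'(x)\le\frac1{2n}$.*

Fix $L\le k^*$ and put $k_0=\lfloor k^*/L\rfloor$. We define a centered prior $\pi$ on unit vectors of $\mathbb R^D$, where $D\asymp d$.

- *Sparse case.* Take $k_0$ groups of $n_0=\lfloor d/k^*\rfloor$ coordinates, so $D=k_0n_0$. Independently in each group, set one uniformly random coordinate to $\pm k_0^{-1/2}$ with a random sign.
- *Low-rank case.* Let $p_0=\lfloor p/L\rfloor$ and $D=p_0^2$. Take $v=k_0^{-1/2}\sum_{s\le k_0}U_sV_s^\top$, where $U_s,V_s$ are columns of independent Haar matrices $U,V\in SO(p_0)$.

**Lemma 5.** *Let $v\sim\pi$ and $Y=\sqrt\lambda\,v+g$ with $\lambda=o(\Lambda)$. With probability tending to one,*

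$$\mathrm{Cov}(v\mid Y)\preceq(C/D)I,\qquad\|\mathbb E[v\mid Y]\|^2\le C\lambda/D,$$

*and, in the sparse case, each coordinate is nonzero with conditional probability at most $2/n_0$.*

The last lemma concerns a game. Let $v\sim\pi$ and $H=\tau v+g$. A randomized player is told $\|H\|$ and starts with the projector $P=0$. Each move adds a unit vector $z\perp\mathrm{range}(P)$ to the range of $P$, in one of two ways.

- In a *measurement*, the player chooses $z$ and is told $\langle z,H\rangle$.
- In a *draw*, the player chooses $t$ with $|t|\le\|P^\perp H\|$, and receives $z$ uniformly at random subject to $\langle z,H\rangle=t$.

**Lemma 6.** *Suppose there are at most $q$ moves, of which at most $R$ are draws, and every draw has $t^2\le D\lambda/\tau^2$. Let $R$ be fixed, $1\le\lambda=o(\min\{\Lambda,\tau^2\})$ and $q\tau^2=o(D)$. Then, uniformly over players:*

1. *$\|PH\|^2=O_P(D\lambda/\tau^2)$;*
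2. *any unit vector $z$ named by the player at the end has $\langle z,v\rangle^2=O_P(\lambda/D)$;*
3. *in the sparse case, any named set of $o(d/k^*)$ coordinates misses the support of $v$ with probability tending to one.*

## B Proofs for Section 3

### B.1 Proof of Theorem 1

*Proof.* Put $C_t=c_{tj}$, so that $(1+\theta_t)C_{t+1}=2C_1C_t$ for $t\ge1$. Let $\xi_t$ be the noise of Lemma 2 in round $t$. Define

$$\Xi_{-1}=\Xi_0=0,\qquad\Xi_{t+1}=\Xi_{t-1}+(1+\theta_t)C_{t+1}\xi_t,$$

$$e_t=C_t(x^t-x^*),\qquad\phi_t^-=C_t(y^t-x^*)-\Xi_t,\qquad\phi_t^+=2e_t-\phi_t^-.$$

Step 2 of the algorithm becomes

$$\phi_1^-=B\phi_0^+,\qquad\phi_{t+1}^-=B(\phi_t^++\phi_t^-)-\phi_{t-1}^+\quad(t\ge1).\tag{3}$$

Since $\|B\|_{\rm op}\le1$, we may set $S=(I-B^2)^{1/2}$. Let $\omega_0=0$ and $\omega_{t+1}=B\omega_t-S\phi_t^+$. We claim that

$$\phi_{t+1}^-=B\phi_t^++S\omega_t.$$

This holds for $t=0$. If it holds for $t-1$, then $B\phi_t^--S\omega_t=(B^2+S^2)\phi_{t-1}^+=\phi_{t-1}^+$, and (3) gives the claim for $t$.

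Thus $(\phi_t^+,\omega_t)\mapsto(\phi_{t+1}^-,\omega_{t+1})$ is an isometry. Let $\Psi_t^2=\|\phi_t^+\|^2+\|\omega_t\|^2$. Then $\Psi_0\le1$ and $2\|e_t\|\le\Psi_t+\Psi_{t-1}$. Moreover,

$$\begin{aligned}\Psi_t^2-\Psi_{t-1}^2&=\|\phi_t^+\|^2-\|\phi_t^-\|^2=4C_t^2\langle x^t-x^*,x^t-y^t\rangle+4\langle e_t,\Xi_t\rangle\\&\le2\gamma\|e_t\|^2+4\sqrt{2k}\,\|e_t\|\,\|\Xi_t\|_\circ.\end{aligned}$$

Here we used Lemma 1 and the fact that $e_t$ has sparsity or rank at most $2k$. Dividing by $\Psi_t+\Psi_{t-1}$ and using $\gamma\le1$ gives

$$\Psi_t\le\alpha\Psi_{t-1}+4\sqrt{2k}\,\|\Xi_t\|_\circ.\tag{4}$$

Write $|X|_2=(\mathbb EX^2)^{1/2}$. We show by induction that $|\Psi_t|_2\le\alpha^t(1+\delta t/R)$. This bound implies $\big|\|x^t-x^*\|\big|_2\le(1+\delta)\Delta_t$, which for $t=R$ is the theorem.

Assume the bound for all $i<t$. Apply Lemma 2 conditionally on the past with $w=512kh\ell_i^2$. This is allowed because $\ell_i\ge1/\alpha\ge1/3$ and $N_j(512w')\le512N_j(w')$. It yields

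$$\sqrt{2k}\,\big|\|\xi_i\|_\circ\big|_2\le\frac{2(\Delta_i+\sigma)}{16\ell_i}=\frac{\delta\Delta_{i+1}}{8R^2}.$$

Since $1+\theta_i\le2$ and $C_{i+1}\Delta_{i+1}\le\alpha^t$, we obtain $\sqrt{2k}\,\big|\|\Xi_t\|_\circ\big|_2\le\delta\alpha^t/(4R)$. Now (4) completes the induction. ∎

### B.2 Proof of Corollary 1

*Proof.* We have $\log\alpha\le\gamma\log3$, $\gamma\le j/\sqrt\kappa$ and $2/\sqrt\kappa\le\beta\le3/\sqrt\kappa$. Hence $\Delta_t\le2e^{-jt/(2\sqrt\kappa)}$ and $\Delta_t/\Delta_{t+1}\le e^3$.

Take $\delta=1$, and let $R$ be the first index with $2\Delta_R\le\epsilon$. For $t<R$ we have $\Delta_t>\epsilon/2$, so $\ell_t=O(R^2(1+\sigma/\epsilon))$. Summing $js_t$ over $t<R$ gives the IFO bound. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

*Proof.* Constants may depend on $\kappa,\rho,\sigma,R,j$. The hypotheses imply $N=o(d)$ and $\lambda=o(N)$.

**Step 1: the instance.** Let $L=Rj+1$. Take $J,\chi$ from Lemma 3, and rescale $\chi$ to have norm $\min\{1,\sigma\sqrt{1-1/\rho}\}$. Choose $L$ disjoint blocks of $D$ coordinates. In the matrix case, these are diagonal $p_0\times p_0$ blocks. Place independent $v_i\sim\pi$ in the blocks and set

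$$x^*=\sum_i\chi_iv_i,\qquad\Sigma=I+\sum_{i,i'}(J-I)_{ii'}v_iv_{i'}^\top.$$

Then $I\preceq\Sigma\preceq\kappa I$, and $x^*$ has sparsity or rank at most $k^*$. The matrix

$$\begin{pmatrix}\chi^\top J\chi+\sigma^2&(J\chi)^\top\\J\chi&J-I\end{pmatrix}\tag{5}$$

is tridiagonal. It is positive definite, because its Schur complement is

$$\sigma^2-\chi^\top J(J-I)^{-1}\chi>\sigma^2-\frac\rho{\rho-1}\|\chi\|^2\ge0.$$

Let $u_0,\dots,u_L\in\mathbb R^N$ be the columns of a matrix whose rows are i.i.d. centered Gaussian with covariance (5). Set $b=u_0$, and let block $i$ of $A$ be

$$Z_i=G_i+u_iv_i^\top.$$

The $G_i$ and the columns outside the blocks are independent standard Gaussian. Comparing covariances shows that, given the $v_i$, these data satisfy Assumptions 1 and 2. By (F2), the matrices $W_i=Z_iZ_i^\top$ satisfy

$$\|W_i/D-I\|_{\rm op}=O_P(\sqrt{N/D}).\tag{6}$$

**Step 2: the record.** We maintain a record that determines everything the algorithm knows. Initially it contains the random seed, $b$, the outside columns and all $W_i$. It also contains projectors $P_i$, initially zero, and the matrices $Z_iP_i$. It therefore determines $W_i'=Z_iP_i^\perp Z_i^\top$.

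Two operations add a unit vector $z\perp\mathrm{range}(P_i)$ to that range.

- A *measurement* chooses $z$ from the record and reveals $Z_iz$.
- A *draw* chooses $c\in\mathbb R^N$ from the record and reveals $z=P_i^\perp Z_i^\top c/\sqrt{c^\top W_i'c}$. It is skipped if the denominator vanishes. The vector $Z_iz=W_i'c/\sqrt{c^\top W_i'c}$ is known before the draw.

Showing $y$ amounts to showing $A^\top c$ for some $c$, which takes one draw per block. Reading a column or appending a vector takes at most one measurement per block. At the end of round $R$ we also measure the output, so that its $i$-th block lies in $\mathrm{range}(P_i)$.

Thus $\mathrm{range}(P_i)$ has an orthonormal basis, determined by the record, of at most $Rm$ coordinate vectors and at most $2R+1$ other vectors. The largest squared column norm of $Z_i$ is $O_P(N+\log d)$. In the sparse case $\log d=o(k^*)$, so the assumption on $m$ gives

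$$\|Z_iP_i\|^2=O_P(D).\tag{7}$$

Let $\mathbb P_0$ be the law in which each $Z_i$ is replaced by $G_i$. The true law has density

$$\prod_i\exp\big(u_i^\top Z_iv_i-\|u_i\|^2/2\big)\tag{8}$$

with respect to $\mathbb P_0$. As in [11, 12], we use rotation invariance.

**(Inv)** *Under $\mathbb P_0$, given the record and all $u_i,v_i$, the law of $(Z_i)$ is invariant under $Z_i\mapsto Z_iQ_i$ for orthogonal $Q_i$ fixing $\mathrm{range}(P_i)$ pointwise. If we also condition on $Z_i^\top u_i$, the same holds for those $Q_i$ that fix this vector as well.*

This holds initially because $W_i$ is invariant. A measurement reveals a quantity invariant under the stabilizer of $z$. A draw reveals an equivariant vector $z$, and conditioning on it preserves invariance under its stabilizer. So (Inv) follows by induction.

We now prove that after $r$ rounds, for all $i>rj$,

$$\|P_iv_i\|^2=O_P(\lambda/D),\qquad\|P_iZ_i^\top u_i\|^2=O_P(D\lambda).\tag{9}$$

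This is trivial for $r=0$. Assume it for some $r<R$, and put $l=rj$.

**Step 3: decay along the chain.** This step is a decay-of-correlations argument in the spirit of [22]. Let $\mathcal G$ be generated by the record after $r$ rounds, all the $v_i$, and $u_0,\dots,u_l$.

Given only $u_0,\dots,u_l$, the vector $u=(u_i)_{i>l}$ is Gaussian with covariance $K\otimes I_N$. Because (5) is tridiagonal, $K$ is a fixed tridiagonal positive definite matrix, and the mean $u^\circ$ vanishes outside block $l+1$.

Averaging (8) by (Inv) shows that the law of $u$ given $\mathcal G$ is this Gaussian tilted by $\exp\sum_{i>l}F_i(u_i)$, where

$$F_i(x)=x^\top Z_iP_iv_i-\tfrac12\|x\|^2+\psi_{D_i}\big(\|P_i^\perp v_i\|^2\,x^\top W_i'x\big),\qquad D_i=D-\operatorname{rank}P_i=D-O(N).$$

By Lemma 4 and (6), $\nabla^2F_i\preceq W_i/D_i-I\preceq o_P(1)I$ everywhere. Hence, on a $\mathcal G$-measurable event of probability tending to one, the conditional law is uniformly strongly log-concave. On this event (F1) gives

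$$\mathrm{Cov}(u\mid\mathcal G)\preceq CI.\tag{10}$$

Let bars denote expectations given $\mathcal G$. The gradient of the log-density has mean zero, so

$$\bar u=u^\circ+(K\otimes I_N)\big(\overline{\nabla F_i(u_i)}\big)_{i>l}.\tag{11}$$

Differentiating, $\nabla F_i(u_i)=Z_iP_iv_i-u_i+\zeta_iW_i'u_i/D$ for a scalar $\zeta_i\ge0$. On the same event, shrunk if necessary, Lemma 4 and (6) give

$$1-\|P_iv_i\|^2-2\|u_i\|^2/D\le\zeta_i\le D/D_i.$$

By Markov's inequality, $\overline{\|u_i\|^2}=O_P(N)$. With (9) this yields $\bar\zeta_i=1+O_P(N/D)$. Now decompose

$$\overline{\nabla F_i(u_i)}=Z_iP_iv_i+\Big(\frac{\bar\zeta_iW_i}D-I\Big)\bar u_i-\frac{\bar\zeta_i}DZ_iP_iZ_i^\top\bar u_i+\frac{W_i'}D\mathrm{Cov}(\zeta_i,u_i\mid\mathcal G).$$

The four terms are bounded as follows.

- The first has norm $O_P(\sqrt\lambda)$, by (6) and (9).
- The second has norm $O_P(\sqrt{N/D})\|\bar u_i\|$, by (6).
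- For the third, (7) and (10) give $\|P_iZ_i^\top(u_i-\bar u_i)\|=O_P(\sqrt D)$. With (6) and (9), its norm is $O_P(\sqrt\lambda)$.
- The fourth has norm $O_P(1)$, by (10) and the boundedness of $\zeta_i$.

Put $M_s=\max_{i\ge l+s}\|\bar u_i\|$. Then $M_1=O_P(\sqrt N)$. Since $K$ is tridiagonal, (11) gives

$$M_{s+1}\le O_P(\sqrt\lambda)+O_P(\sqrt{N/D})\,M_s\qquad(s\ge1).$$

Therefore $M_{j+1}=O_P\big(\sqrt\lambda+\sqrt{N(N/D)^j}\big)=O_P(\sqrt\lambda)$.

Let $i>l+j$, and let $z$ be the draw of round $r+1$ in block $i$. The vector $Z_iz$ is $\mathcal G$-measurable and has norm $O_P(\sqrt D)$. So (10) gives

$$\langle Z_iz,u_i\rangle^2=O_P(D\lambda).\tag{12}$$

Earlier draws in this block satisfy (12) by (9).

**Step 4: weak signals stay hidden.** Fix $i>l+j$. Condition on the seed, $u_0,\dots,u_L$, and all data outside block $i$. Put $\tau=\|u_i\|$, so that $\tau^2\asymp N$ with probability tending to one. Let

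$$H=Z_i^\top u_i/\tau=\tau v_i+g.$$

The $i$-th factor of (8) depends on $Z_i$ only through $H$. Hence, given $(H,v_i)$, the matrix $Z_i$ has its $\mathbb P_0$-law given $H$, and (Inv) applies. There are three consequences.

- The law of $W_i$ depends only on $\|H\|$.
- In a measurement, the law of $Z_iz$ depends only on the record and $\langle z,H\rangle$. Indeed, the record determines $\|H\|$ and $P_iH$. Any two values of $H$ consistent with these and with $\langle z,H\rangle$ differ by an orthogonal map fixing $z$ and $\mathrm{range}(P_i)$.
- In a draw, $z$ is uniform subject to $z\perp\mathrm{range}(P_i)$ and $\langle z,H\rangle=t$, where $t=\langle Z_iz,u_i\rangle/\tau$ is known beforehand.

So a player of the game in Appendix A can generate the record with its correct joint law with $(H,v_i)$, using $q=O(m+1)$ moves. Note that $q\tau^2=o(D)$.

By (12), all draws through round $r+1$ satisfy $t^2\le C'D\lambda/\tau^2$, except with a probability that is arbitrarily small for a large constant $C'$. Stop the player at the first violation and apply Lemma 6 with $C'\lambda$. Part 1 gives the second bound in (9) for round $r+1$. Parts 2 and 3, applied to the basis of $\mathrm{range}(P_i)$ from Step 2, give the first. This completes the induction.

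**Step 5: conclusion.** Since $L>Rj$, (9) holds for block $L$ after all $R$ rounds. That block of $\hat x$ lies in $\mathrm{range}(P_L)$, so

$$\|\hat x-x^*\|\ge|\chi_L|\,\|P_L^\perp v_L\|=|\chi_L|-o_P(1).\qquad∎$$

### C.2 Proof of Corollary 2

*Proof.* For the upper bound, fix $\sigma$, $\delta$ and the ratio $k/k^*$. Then Theorem 1 requires $O(N_j)=o(N)$ samples. Let $\delta\to0$ and $k/k^*\to\infty$ after $d\to\infty$. The limiting error is at most $1/c_{Rj}$.

For the lower bound, the assumptions give $\lambda=o(\Lambda)$. Apply Theorem 2 with $\sigma^2=\rho/(\rho-1)$ and let $\rho\downarrow1$. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Write $x=\Pi y$, where $\Pi$ projects onto the retained coordinates or left singular vectors. Put $a=\|y-x\|_\circ$ and $w=\Pi^\perp x^*$. Both $w$ and $\Pi x^*$ have sparsity or rank at most $k^*$. Hence

$$\langle x-x^*,x-y\rangle=\langle w,y-x\rangle\le\sqrt{k^*}\,a\|w\|.$$

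The retained magnitudes are at least $a$. Counting coordinates, or using the Eckart–Young theorem,

$$\|x-x^*\|^2=\|w\|^2+\|x-\Pi x^*\|^2\ge\|w\|^2+(k-k^*)a^2\ge2\sqrt{k-k^*}\,a\|w\|.\qquad∎$$

### D.2 Proof of Lemma 2

Let $r_i=z^i-x^*$ and $n_i=g^i-\Sigma r_i$. The $n_i$ are martingale differences. Solving the Chebyshev recurrence gives

$$r_t=\frac{T_t(B_0)}{c_t}r_0-\sum_{i<t}M_{ti}n_i,\qquad M_{ti}=\frac{c_{i+1}}{c_t}(1+\nu_i)\eta\,U_{t-1-i}(B_0),$$

where $U_n$ is the Chebyshev polynomial of the second kind. Since $|U_n|\le n+1$ on $[-1,1]$, we have $\|M_{ti}\|_{\rm op}\le4j/\kappa$.

Condition on the past and fix a unit vector $e$. Then $\langle e,M_{ti}n_i\rangle$ is an average of $s$ centered products of two Gaussians. Each has subexponential norm $O(j\sqrt{\|r_i\|^2+\sigma^2})$.

Let $V_t=\sigma^2+\max_{i\le t}\mathbb E\|r_i\|^2$. Summing variances over an orthonormal basis gives $V_{t+1}\le V_0+aV_t$ with $a=C_1j^3d/s$. Thus $V_t\le(1+a)^tV_0$.

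The norm $\|\cdot\|_\circ$ is at most twice a maximum of $e^{O(h)}$ unit linear functionals: signed coordinates, or rank-one matrices from two $\frac14$-nets. By (F3) and the triangle inequality,

$$\mathbb E\|\xi\|_\circ^2\le C_2j^4\frac hs(1+a)^{j-1}V_0.$$

Put $\Gamma=\max\{1,(d/w)^{1/j}\}$, so that $N_j(w)=w\Gamma^{j-1}$. For $C\ge C_1$ we have $a\le\Gamma/j$, and hence $(1+a)^{j-1}\le3\Gamma^{j-1}$. Taking $C\ge3C_2$ finishes the proof. ∎

### D.3 Proof of Lemma 3

Let $n=L-1$ and $Q(t)=T_n(\frac{\kappa+\rho-2t}{\kappa-\rho})/c_n(\kappa/\rho)$. Then $Q(0)=1$, and $Q$ takes the values $\pm1/c_n(\kappa/\rho)$ alternately at points $t_0<\dots<t_n$ of $[\rho,\kappa]$.

The divided-difference weights $w_i=\prod_{i'\ne i}(t_i-t_{i'})^{-1}$ alternate in sign and annihilate polynomials of degree below $n$. Let $S=\mathrm{diag}(t_i)$, and let $\chi$ be a unit vector with $\chi_i^2\propto|w_i|/t_i$. For $1\le s\le n$,

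$$\langle Q(S)\chi,S^s\chi\rangle\propto\sum_iw_it_i^{s-1}=0.$$

Also $\chi-Q(S)\chi\in\mathrm{span}(S\chi,\dots,S^n\chi)$. So the distance from $\chi$ to this span is $\|Q(S)\chi\|=1/c_n(\kappa/\rho)$.

Apply Gram–Schmidt to the independent vectors $S\chi,\dots,S^{n+1}\chi$. In the resulting basis, $S$ is a tridiagonal matrix $J$ and $\chi$ has the stated properties. ∎

### D.4 Proof of Lemma 4

The series and product expansions of the Bessel function give

$$e^{\psi_n(x)}=\sum_{s\ge0}\frac{(x/2)^s}{s!\,n(n+2)\cdots(n+2s-2)}=\prod_{s\ge1}\Big(1+\frac x{z_s^2}\Big),$$

where the $z_s$ are the positive zeros of the Bessel function of order $n/2-1$. The series gives both monotonicity claims. It also gives $\psi_n'(0)=\frac1{2n}$ and $\psi_n''(0)=-\frac1{2n^2(n+2)}$. The product gives $\psi_n''(0)\le\psi_n''(x)\le0$. Integrating yields the bounds on $\psi_n'$. ∎

### D.5 Proof of Lemma 5

Let $\pi_y(dv)\propto e^{\langle y,v\rangle}\pi(dv)$. Call $y$ *admissible* if $\|y\|_\circ\le\sqrt{k_0}$ in the sparse case, or $\|y\|_\circ\le p_0\sqrt{k_0}/32$ in the low-rank case.

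The posterior is $\pi_y$ with $y=\sqrt\lambda Y$. Since $\|y\|_\circ\le\lambda/\sqrt{k_0}+O_P(\sqrt{\lambda h})$, this $y$ is admissible with probability tending to one.

We show that $\mathrm{Cov}_{\pi_y}\preceq(C/D)I$ for all admissible $y$. The bound on the mean then follows, because $\mathbb E_{\pi_y}v=\int_0^1\mathrm{Cov}_{\pi_{sy}}\,y\,ds$ and $\|y\|\le2\sqrt{\lambda D}$ with probability tending to one.

*Sparse case.* The groups remain independent under $\pi_y$. Each coordinate is selected with probability at most $\cosh(1)/n_0\le2/n_0$. Within a group the second moment matrix is diagonal, with entries at most $2/(n_0k_0)=2/D$.

*Low-rank case.* Work on $SO(p_0)^2$. Along the geodesic $(e^{tX}U,e^{tX'}V)$, the second derivative of $\langle y,v\rangle$ is $\langle y,X^2v-2XvX'+vX'^2\rangle$. Its magnitude is at most

$$2\|y\|_\circ k_0^{-1/2}\big(\|X\|^2+\|X'\|^2\big)\le\frac{p_0}{16}\big(\|X\|^2+\|X'\|^2\big).$$

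So (F1) holds with $c=p_0/8$ for $p_0\ge8$.

Negating the same two columns of $U$ and $V$ preserves $v$. Hence every column has mean zero, and (F1) gives $\mathbb EU_sU_s^\top,\ \mathbb EV_sV_s^\top\preceq(8/p_0)I$. For $f=\langle z,v\rangle$,

$$\mathbb E\|\nabla f\|^2\le\frac1{k_0}\sum_{s\le k_0}\mathbb E\big(\|zV_s\|^2+\|z^\top U_s\|^2\big)\le\frac{16}{p_0}\|z\|^2.$$

A second application of (F1) gives $\mathrm{Var}f\le128\|z\|^2/D$. ∎

### D.6 Proof of Lemma 6

We simulate the game from a weak Gaussian observation of $v$ and a few scalar measurements of $H$. We then show that those measurements carry almost no further information.

**The weak observation.** Let $\varsigma=\tau/(3\sqrt\lambda)$, so that $\varsigma\to\infty$ and $\varsigma=o(\sqrt D)$. Give a simulator the vectors $H_r=H+\varsigma g_r$ for $r\le R$, with independent noises, and let $\mathcal H$ be the information they generate.

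Put $s=\varsigma^2/R$ and $\omega=s/(1+s)$. The average $H_{\rm av}$ is sufficient for $(v,H)$. It observes $v$ at signal-to-noise ratio $\tau^2/(1+s)\le9R\lambda$. We work on the event of Lemma 5, where $\bar v=\mathbb E[v\mid\mathcal H]$ has $\|\bar v\|^2=O(\lambda/D)$ and $\mathrm{Cov}(v\mid\mathcal H)\preceq(C/D)I$.

Gaussian conditioning gives $H=\mu+\sqrt\omega X$, where

$$\mu=\frac{H_{\rm av}}{1+s}+\omega\tau\bar v,\qquad X\mid(\mathcal H,v)\sim\mathcal N(a,I),\qquad a=\sqrt\omega\,\tau(v-\bar v).$$

Since $\tau^2\le D$, we have $\|\mu\|^2=O_P(D\lambda/\tau^2)$.

**The simulator.** The simulator is told $\|X\|$ and may make $n=2q+1$ adaptive linear measurements of $X$. We may assume it makes exactly $n$, in orthonormal directions, with projector $\Pi$. One measurement along $\mu$ determines $\|H\|$. The player's measurements are answered directly.

For the $r$-th draw, the simulator takes a fresh Gaussian $g_r'$ and orthonormalizes $P^\perp H_r$ and $P^\perp g_r'$ to obtain $e_1,e_2$. It measures $H$ along both. If $\langle e_1,H\rangle<|t|$, it fails and stops. Otherwise it returns $z=e_1\cos\varphi+e_2\sin\varphi$, where $\varphi\in[0,\pi]$ is the smallest angle with $\langle z,H\rangle=t$.

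The vectors $g_r,g_r'$ are independent of $(v,H)$ and of the player's past. The construction is equivariant under orthogonal maps fixing $H$ and $\mathrm{range}(P)$. So a successful draw has the required uniform law, and the simulation can be coupled to agree with the game until a failure. Throughout, $\mathrm{range}(P)\subseteq\mathrm{range}(\Pi)$.

**A reference experiment.** Given $\mathcal H$, let $v'$ be an independent copy of $v$, and define $a'$ accordingly. In the reference experiment, replace $X$ by $\varrho\vartheta$, where $\varrho=\|a'+g\|$ and $\vartheta$ is an independent uniform unit vector. The simulator's view is then independent of $v$ given $\mathcal H$.

We bound the divergence $\mathrm{KL}(\text{reference}\,\|\,\text{true})$ of this view, given $(\mathcal H,v,v')$.

By data processing, the norm $\|X\|$ contributes at most $\frac12(\|a\|-\|a'\|)^2$. Since $v,v'$ are unit vectors and $\|\bar v\|\le\frac12$, this is at most $2\tau^2\langle v-v',\bar v\rangle^2$. Its mean is $O(\tau^2/D)$.

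Given $\|X\|=\varrho$, the true direction has density $\exp(\varrho\langle a,\vartheta\rangle-\psi_D(\varrho^2\|a\|^2))$ relative to the uniform law. Under the uniform law, the unmeasured part of $\vartheta$ remains uniform in direction. So the log-likelihood ratio of the measurements, true to reference, is

$$\varrho\langle a,\Pi\vartheta\rangle+\psi_{D-n}\big(\varrho^2\|\Pi^\perp a\|^2\|\Pi^\perp\vartheta\|^2\big)-\psi_D\big(\varrho^2\|a\|^2\big).$$

By Lemma 4, this is at least

$$\varrho\langle a,\Pi\vartheta\rangle-\frac{\varrho^2}{2D}\big(\|\Pi a\|^2+\|a\|^2\|\Pi\vartheta\|^2\big).$$

Take expectations in the reference experiment, first given $\varrho$. Each new coordinate of $\vartheta$ is conditionally symmetric, so the first term has mean zero. Since $\Pi$ is independent of $v$ given $\mathcal H$, we have $\mathbb E\|\Pi a\|^2\le Cn\tau^2/D$. Also $\mathbb E\|\Pi\vartheta\|^2=n/D$, $\|a\|\le2\tau$ and $\mathbb E\varrho^2=O(D)$.

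The total divergence is therefore $O(q\tau^2/D)=o(1)$. By Pinsker's inequality, the two joint laws of $v$ and the simulator's view are $o(1)$ apart in total variation.

**Conclusion.** In the reference experiment,

$$\|PH\|\le\|\mu\|+\|\Pi X\|=O_P\big(\sqrt{D\lambda}/\tau+\sqrt q\big)=O_P\big(\sqrt{D\lambda}/\tau\big).$$

Any named unit vector satisfies $\mathbb E[\langle z,v\rangle^2\mid\mathcal H]\le\|\bar v\|^2+C/D$. Any named set $S$ meets the support of $v$ with conditional probability at most $2|S|/n_0$. All three claims thus hold in the reference experiment, and hence in the simulation.

It remains to rule out failure. The first claim gives $\|PH\|^2=o_P(D)$, so $\|P^\perp H\|^2\ge D/2$ with probability tending to one. In that case

$$\langle e_1,H\rangle\ge\frac{D/2-\varsigma\,O_P(\sqrt D)}{(1+o_P(1))\,\varsigma\sqrt D}=\Big(\frac32-o_P(1)\Big)\frac{\sqrt{D\lambda}}\tau,$$

which exceeds $|t|$ with probability tending to one. ∎
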